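\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Baking Cannot Replace Coverage:\\ Lower Bounds for Volterra Ensembles under Arbitrary Input Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor Head Averaging (THA) approximates a Volterra system with \(p\) inputs, memory \(M\) and degree \(d\) by \(K\) heads, each reading \(k\) inputs. Its analysis rests on baking, the use of input correlation to compensate for omitted interactions. We bound what any correlation structure can contribute. For every nondegenerate Gaussian input, we construct one system of tensor-train rank one on which every ensemble explains a fraction of the variance at most \(e^{d/(2M)}\) times the fraction of input \(d\)-tuples it covers. The bound is independent of the condition number of the covariance. It allows jointly trained nonparametric heads and subsets chosen with knowledge of the system. Relative error \(\varepsilon\) therefore requires \(K\ge(1-\varepsilon^2)e^{-d/(2M)}(p/k)^d\), and at fixed degree and long memory no Gaussian input is asymptotically better than white noise. For systems of unrestricted rank we obtain a similar bound under every nondegenerate input law. Two constructions show that a factor exponential in \(d\) is necessary when \(M=1\), and that the low-rank bound fails for general non-Gaussian inputs.
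\end{abstract}

\section{Introduction}

Volterra series give an interpretable description of nonlinear systems with fading memory \cite{boyd}. A system with \(p\) inputs, memory \(M\) and degree \(d\) has on the order of \((pM)^d\) coefficients, so large systems can be identified only by exploiting structure. The MVMALS algorithm of Batselier, Chen and Wong \cite{bcw} exploits low tensor-train (TT) rank, but its cost contains a term proportional to \(p^6\).

Khoshnan, Petritsch and Bagley \cite{tha} introduced Tensor Head Averaging (THA) to replace this term by \(Kk^6\). THA fits \(K\) heads on subsets of \(k\) input channels and averages their predictions. Their error analysis separates a coverage bias, caused by omitted interactions, from a gain due to ``baking,'' in which a head absorbs omitted dynamics that are correlated with its own inputs. These bounds are evaluated after fitting. They leave open whether favorable correlation and adaptive subset selection can make a small ensemble accurate for all low-rank systems.

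For independent channels, the limits of such ensembles follow from the Hoeffding decomposition \cite{hoeffding}; see \cite{hoyt} for that decomposition of ridge functions. Transferring these limits to a correlated Gaussian input by comparing norms loses the \(d\)-th power of the condition number. The comparison thus says little where baking should be strongest.

In this paper we remove the dependence on conditioning. The contributions are as follows:
\begin{enumerate}
\item \textbf{A Coverage Bound for Every Covariance:} Every nondegenerate Gaussian input admits a rank-one system on which the explained variance is at most \(e^{d/(2M)}\) times the coverage, for all ensembles simultaneously (Theorem~\ref{thm:main}). Without the rank restriction, Gaussianity is unnecessary (Theorem~\ref{thm:general}).
\item \textbf{Computational Complexity:} For large \(p\) we determine, up to the same factor, the number of heads needed under the most favorable Gaussian input. For \(d\ge6\), the term \(Kk^6\) cannot improve on the order of \(p^6\).
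\item \textbf{Limits of the Bound:} For \(M=1\), correlation can save a factor \(1.13^d\) on all Wiener systems. Under a suitable non-Gaussian input, one head on \(O(p^{1/d})\) channels approximates all systems of bounded rank.
\item \textbf{Baking and Truncation:} A trace identity shows that the superiority over truncation asserted in \cite{tha} fails on open sets of systems.
\end{enumerate}

The closest earlier result is due to Glazyrin, Karasev and Polyanskii \cite[Corollary 1.8]{gkp}, building on the complex plank theorem \cite{ball,om}. For any \(n\) vectors in \(\mathbb C^n\), they find a unit vector at distance at least \(\sqrt{1-s/n}\) from the span of any \(s\) of them. Applied to monomials, this yields a hard complex-valued system, with no control of its TT-rank. Theorem~\ref{thm:general} is a real counterpart of their result. Theorem~\ref{thm:main} needs a stronger property: the tensor powers of a single vector must stay far from the span of every small set of product vectors. Volume bounds for sparse approximation \cite{mm} and the recent real polarization inequalities \cite{gop} do not provide this. Our construction uses a block version of a convex program from \cite{aggs,yp}, followed by the Gaussian rounding of Rietz and Nesterov \cite{rietz,nesterov}.

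Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} defines ensembles and coverage. Section~\ref{sec:bounds} states the lower bounds, and Section~\ref{sec:baking} examines what baking can achieve. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Volterra Series and Norms}

We consider one output and assume \(1\le d\le k\le p\). Channel \(i\) contributes the lag vector \(x_i=(u_i(t),\dots,u_i(t-M+1))\). We write \(x=(x_1,\dots,x_p)\) and \(x_S=(x_i)_{i\in S}\). Volterra systems form the space \(\cP\) of polynomials in \(x\) of degree at most \(d\). Those depending only on \(x_S\) form \(\cP_S\).

\begin{definition}[Nondegenerate Input]
An input is a law for \(x\) with finite moments of order \(2d\). It defines \(\langle f,h\rangle=\E f(x)h(x)\) and the associated \(\|\cdot\|\). The input is nondegenerate if \(\|\cdot\|\) is a norm on \(\cP\).
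\end{definition}

For the empirical law of a dataset, this is the norm \(\|\cdot\|_{F,N}\) of \cite{tha}. For a population law, it measures test error. A Gaussian input is nondegenerate exactly when the covariance of \(x\) is nonsingular. No other restriction is placed on correlation across channels or lags.

\subsection{Tensor Trains and Wiener Systems}

A system has TT-rank at most \(r\) if it is a product \(A_1(x)\cdots A_d(x)\) of matrices with affine entries and at most \(r\) rows and columns, where \(A_1\) is a row and \(A_d\) is a column. This is the model of \cite{bcw,tha}. In particular, rank-one systems are products of \(d\) affine functions.

A Wiener system is a polynomial of degree at most \(d\) in one linear function of \(x\). Let \(\He_d\) be the monic Hermite polynomial for the standard normal law. It has \(d\) real roots, so \(\He_d(a^\top x+b)\) is a Wiener system of rank one.

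\section{Ensembles of Heads}\label{sec:model}

\subsection{Construction and Prediction}

\begin{definition}[Ensemble]
Let \(\cS=(S_1,\dots,S_K)\) be subsets of \([p]=\{1,\dots,p\}\) of size at most \(k\). An ensemble on \(\cS\) is a sum \(h=\sum_jh_j(x_{S_j})\) of square-integrable functions. It is a Volterra ensemble if each \(h_j\in\cP_{S_j}\).
\end{definition}

This includes THA, as well as variants with signed weights, larger ranks, boosting or joint training.

\begin{definition}[Averaged Ensemble]
An averaged ensemble for \(f\) is a convex combination \(\sum_j\omega_jh_j\) of heads \(h_j\in\cP_{S_j}\) satisfying
\begin{equation}\label{eq:stat}
\langle f-h_j,h_j\rangle=0.
\end{equation}
\end{definition}

Rescaling one core rescales the head. Hence \eqref{eq:stat} holds at every block-stationary point of \(\|f-h_j\|^2\), at any rank, whether or not that point is a minimizer.

\subsection{Coverage}

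\begin{definition}[Covered Fractions]
Let \(c(\cS)=p^{-d}\,|S_1^d\cup\dots\cup S_K^d|\) be the fraction of ordered \(d\)-tuples of channels that lie in a common head. Let \(c^\circ(\cS)\) be the corresponding fraction of \(d\)-element subsets.
\end{definition}

Put \(\gamma=\binom kd/\binom pd\). By union bounds,
\begin{equation}\label{eq:cov}
c(\cS)\le K(k/p)^d,\qquad c^\circ(\cS)\le K\gamma,\qquad c(\cS)\le c^\circ(\cS)+\tbinom d2/p.
\end{equation}

\section{Lower Bounds on the Ensemble Error}\label{sec:bounds}

\subsection{The Independent Baseline}

Independent channels offer no correlation to exploit, and they provide the benchmark for our bounds. The following standard consequence of the Hoeffding decomposition is proved in Appendix~\ref{app:base}.

\begin{proposition}[Independent Channels]\label{prop:base}
Let \(x_1,\dots,x_p\) be independent and let \(f\in\cP\).
\begin{enumerate}
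\item[(a)] Every family \(\cS\), after a suitable permutation of the channel labels, carries a Volterra ensemble with \(\|f-h\|^2\le(1-c^\circ(\cS))\|f\|^2\).
\item[(b)] The uniform average of the least-squares heads on all \(k\)-subsets satisfies \(\|f-h\|\le(1-\gamma)\|f\|\).
\end{enumerate}
\end{proposition}

\subsection{A Balanced Filter}

For a standard Gaussian vector \(G_m\in\R^m\), define
\[
\kappa_m\coloneqq\frac{m}{(\E|G_m|)^2}=\frac m2\left(\frac{\Gamma(m/2)}{\Gamma((m+1)/2)}\right)^2.
\]
Its reciprocal is the constant of the rank-constrained Grothendieck inequality in \cite{bov}. We have \(\kappa_1=\pi/2\), \(\kappa_2=4/\pi\), and \(1\le\kappa_m\le e^{1/(2m)}\) (Appendix~\ref{app:lemma}).

\begin{lemma}[Balanced Decomposition]\label{lem:bal}
Let \(W_1,\dots,W_n\) be \(m\)-dimensional subspaces of a finite-dimensional real Euclidean space. There are \(w_i\in W_i\) such that
\[
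\Big\|\sum_iw_i\Big\|=1,\qquad
\Big\|\sum_i t_iw_i\Big\|^2\le\frac{\kappa_m}{n}\sum_it_i^2\quad\text{for all }t\in\R^n.
\]
\end{lemma}

\begin{proof}[Proof Sketch]
Maximizing a product of determinants gives a Gaussian vector that is standard in suitable coordinates on every \(W_i\). The optimality condition bounds the joint operator norm of these coordinates. Normalizing each block of the Gaussian vector then costs a factor \(\kappa_m\). See Appendix~\ref{app:lemma}.
\end{proof}

The inequality is an operator norm bound, so it passes to tensor powers.

\subsection{Main Result: Coverage Bounds}

\begin{theorem}[Rank-One Coverage Bound for Gaussian Inputs]\label{thm:main}
For every nondegenerate Gaussian input there is a rank-one Wiener system \(f=\He_d(a^\top x+b)/\sqrt{d!}\), with mean zero and \(\|f\|=1\), such that every ensemble \(h\) on every family \(\cS\) satisfies
\[
\|f-h\|^2\ \ge\ 1-\underbrace{\kappa_M^{\,d}}_{\textbf{Limit on Baking}}\cdot\underbrace{c(\cS)}_{\textbf{Coverage}}\ \ge\ 1-e^{d/(2M)}K\Big(\frac kp\Big)^d.
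\]
\end{theorem}

\begin{proof}[Proof Sketch]
Let \(W_i\) be the space of residuals of channel \(i\) after regression on all other channels. Apply Lemma~\ref{lem:bal} and use \(\sum_iw_i\) as the filter. The Hermite polynomial expands into Wick products indexed by \(d\)-tuples of channels. Uncovered tuples are orthogonal to every head. The tensorized lemma bounds the sum over covered tuples. See Appendix~\ref{app:main}.
\end{proof}

The system is fixed before the subsets are chosen, so the bound applies to every adaptive selection strategy. It also survives any fixed invertible mixing of the channels, such as whitening, because the mixed input is again a nondegenerate Gaussian. The full TT model represents \(f\) exactly at rank one.

\begin{theorem}[Coverage Bound for Arbitrary Inputs]\label{thm:general}
For every nondegenerate input there is an \(f\in\cP\) with \(\|f\|=1\) such that every Volterra ensemble \(h\) on every family \(\cS\) satisfies
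\[
\|f-h\|^2\ge1-\kappa_{M^d}\,c^\circ(\cS).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Apply Lemma~\ref{lem:bal} in \(\cP\), with one residual space of dimension \(M^d\) for each set of \(d\) channels. See Appendix~\ref{app:general}.
\end{proof}

By Proposition~\ref{prop:base}(a), the constant \(\kappa_{M^d}\le e^{1/(2M^d)}\) cannot be replaced by one smaller than \(1\). For averaged ensembles, increasing \(K\) does not remove the obstruction.

\begin{corollary}[Error Floor for Averaging]\label{cor:avg}
For all \(K\), all subsets and all convex weights, an averaged ensemble has error \(\|f-h\|\) at least
\[
1-(\kappa_Mk/p)^d\qquad\text{and}\qquad1-\kappa_{M^d}\gamma
\]
on the systems of Theorems~\ref{thm:main} and~\ref{thm:general}, respectively.
\end{corollary}

Thus averaging can guarantee relative error \(\varepsilon\) on rank-one systems under a nondegenerate Gaussian input only if \(k\ge(1-\varepsilon)^{1/d}p/\kappa_M\). The second bound matches Proposition~\ref{prop:base}(b) up to the factor \(\kappa_{M^d}\) on \(\gamma\).

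\subsection{Computational Complexity Analysis}

For a given input and \(0<\varepsilon<1\), let \(K_\varepsilon\) be the least \(K\) such that every rank-one system \(f\) has a \(K\)-head Volterra ensemble with \(\|f-h\|\le\varepsilon\|f\|\). The subsets may depend on \(f\).

\begin{corollary}[Number of Heads]\label{cor:count}
Every nondegenerate Gaussian input has \(K_\varepsilon\ge(1-\varepsilon^2)e^{-d/(2M)}(p/k)^d\). If \(d,k,M,\varepsilon\) are fixed and \(p\to\infty\), then, uniformly over these inputs,
\[
(1-\varepsilon^2)e^{-d/(2M)}-o(1)\ \le\ \gamma K_\varepsilon\ \le\ 1+o(1).
\]
For independent channels the upper bound improves to \(1-\varepsilon^2+o(1)\).
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. Asymptotically, the most favorable covariance saves at most a factor \(e^{d/(2M)}\) over white noise. This factor is below \(1.65\) when \(M\ge d\), and it tends to \(1\) as \(M/d\to\infty\). For example, with \(p=1000\), \(k=M=10\) and \(d=3\), relative error \(1/2\) requires more than \(600{,}000\) heads for every nonsingular covariance.

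In the cost model of \cite{tha}, guaranteeing relative error \(\varepsilon\) forces
\[
Kk^6\ \ge\ (1-\varepsilon^2)\,e^{-d/(2M)}\,(p/k)^{d-6}\,p^6.
\]
For fixed \(d\), \(M\) and \(\varepsilon\), this term is therefore \(\Omega(p^{\min(d,6)})\) for every choice of \(k\).

\section{What Baking Can Achieve}\label{sec:baking}

\subsection{An Exponential Saving at Memory One}

Under white noise, Lemma~\ref{lem:bal} holds with constant \(1\) for the residual spaces, since they are orthogonal. Theorem~\ref{thm:main} then holds without the factor \(\kappa_M^d\). Correlated inputs can do strictly better.

\begin{theorem}[A Favorable Covariance]\label{thm:gain}
Let \(M=1\), \(4\mid p\) and \(m=\lfloor k/3\rfloor>d\), and put \(\chi=1.172\). There is a nondegenerate Gaussian input under which every Wiener system \(f\) has, for every \(K\), a \(K\)-head Volterra ensemble with
\[
\|f-h\|^2\le\frac1K\left(1+\frac{\chi\,(p/4+d)}{m-d}\right)^d\|f\|^2.
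\]
\end{theorem}

\begin{proof}[Proof Sketch]
We correlate the channels in groups of four, so that every filter on a group is an average of three-channel filters of only slightly larger norm. Each head samples such filters and forms an unbiased estimate of \(f\). See Appendix~\ref{app:gain}.
\end{proof}

Since \(3\chi/4=0.879\), the bound is at most \(K^{-1}(0.88\,p/k)^d\|f\|^2\) when \(k/d\) and \(p/k\) are large. With \(K=\lceil2(0.88\,p/k)^d\rceil\), the squared relative error is at most \(1/2\), while \(c(\cS)\le3\cdot0.88^d\). As \(1.13\cdot0.88<1\), the base \(\kappa_1=\pi/2\) in Theorem~\ref{thm:main} cannot be replaced by \(1.13\).

\subsection{Non-Gaussian Dependence}

Theorems~\ref{thm:main} and~\ref{thm:general} cannot be merged into a low-rank bound for all nondegenerate inputs.

\begin{theorem}[One Head for All Low-Rank Systems]\label{thm:one}
Let \(\varepsilon>0\) and suppose \(\binom{k+d}{d}\ge Md(pM+1)r^2\). There is a nondegenerate stationary input under which every system of TT-rank at most \(r\) is approximated to relative error \(\varepsilon\) by a single head in \(\cP_{\{1,\dots,k\}}\).
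\end{theorem}

\begin{proof}[Proof Sketch]
We choose a periodic input on which no nonzero low-rank system vanishes, and on which one head can interpolate any output. Weak noise makes it nondegenerate. See Appendix~\ref{app:one}.
\end{proof}

For fixed \(d,M,r\), the hypothesis holds with \(k=O(p^{1/d})\), so the coverage is \(O(p^{1-d})\). The rank of the head is unrestricted here.

\subsection{Comparison with Truncation}

Fix subsets and positive convex weights. Let \(\Pi_j\) be the least-squares projection onto \(\cP_{S_j}\), and let \(P_j\) delete the monomials outside \(\cP_{S_j}\). With exact fits, the quantities of \cite{tha} are
\[
f^{\rm THA}=\sum_j\omega_j\Pi_jf,\qquad f^{\rm Trunc}=\sum_j\omega_jP_jf,\qquad\Delta_{\rm Bake}=f^{\rm THA}-f^{\rm Trunc},
\]
and \(C_{\rm Align}=\langle\Delta_{\rm Bake},e\rangle\), where \(e=f-f^{\rm Trunc}\). In the next statement both models receive their best intercept. That is, we work in \(\cP/\R\), with the standard deviation as norm.

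\begin{proposition}[The Baking Gain Has Mean Zero]\label{prop:trace}
Suppose the input is nondegenerate and no channel belongs to every subset. Then \(f\mapsto e\) is a bijection of \(\cP/\R\). If \(f\) is drawn so that \(e\) is a standard Gaussian vector of this space, then
\[
\E C_{\rm Align}=0,\qquad
\E\|f-f^{\rm THA}\|^2=\E\|f-f^{\rm Trunc}\|^2+\E\|\Delta_{\rm Bake}\|^2.
\]
Unless \(\Delta_{\rm Bake}\) vanishes for every system, THA is strictly less accurate than truncation on a nonempty open set of systems.
\end{proposition}

The proof is in Appendix~\ref{app:trace}. For an example that needs no intercept, take two centered channels of unit variance and correlation \(\theta\in(0,1)\). Let \(d=M=k=1\) and \(f=x_1-x_2\). Equal weights, which are optimal by symmetry, give \(f^{\rm THA}=(1-\theta)f/2\) and \(f^{\rm Trunc}=f/2\). Baking improves each head, yet raises the relative error of their average from \(1/2\) to \((1+\theta)/2\).

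\section{Conclusion}

No nonsingular Gaussian covariance allows subset ensembles to escape the \((p/k)^d\) cost of covering interactions, even for systems of rank one. At long memory and large \(p\), correlation does not improve the leading constant either. This limits every refinement of THA based on subset selection, weighting or head training.

The bounds concern worst-case relative error, and the hard filter may lie in a direction of low input variance. They leave room for guarantees on systems with sparse interactions, or on systems aligned with a few dominant input factors. We have not determined the best base in Theorem~\ref{thm:main}, which lies between \(1.13\) and \(\pi/2\) for \(M=1\). We also leave open an analogue for singular covariances in terms of their rank.

\appendix

\section{Full Proofs of the Bounds}

\subsection{Gaussian Background}

For a nondegenerate Gaussian input, let \(H\) be the \(pM\)-dimensional space of centered linear functions of \(x\). Let \(H_S\) consist of those depending only on \(x_S\), and let \(Q_S\) be the orthogonal projection of \(H\) onto \(H_S\). For \(g_i\in H\), the Wick product \(\wick{g_1\cdots g_n}\) is the ordinary product minus its projection onto polynomials of degree less than \(n\). It is symmetric and multilinear, and Wick products of different degrees are orthogonal. We use the standard identities \cite[Chapters 3 and 4]{janson}
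\begin{align}
\langle\wick{g_1\cdots g_n},\wick{g'_1\cdots g'_n}\rangle&=\sum_{\sigma}\prod_i\langle g_i,g'_{\sigma(i)}\rangle,\label{eq:w1}\\
\wick{g^n}&=\He_n(g)\quad\text{if }\|g\|=1,\label{eq:w2}\\
\E[\wick{g_1\cdots g_n}\mid x_S]&=\wick{(Q_Sg_1)\cdots(Q_Sg_n)},\label{eq:w3}
\end{align}
where \(\sigma\) runs over the permutations of \([n]\). Let \(I_n\) be the linear map on \(H^{\otimes n}\) sending \(g_1\otimes\dots\otimes g_n\) to its Wick product. By \eqref{eq:w1},
\begin{equation}\label{eq:In}
\|I_nT\|^2=\sum_\sigma\langle T,\sigma T\rangle\le n!\,\|T\|^2,
\end{equation}
with equality for symmetric \(T\).

\subsection{Proof of Proposition~\ref{prop:base}}\label{app:base}

\begin{proof}
Write the orthogonal Hoeffding decomposition as \(f=\sum_{|B|\le d}f_B\), where \(f_B\in\cP_B\). For (a), permute the labels of \(\cS\) uniformly at random and keep the terms for which \(B\) lies in a head. Every such \(B\) is contained in a \(d\)-element set, so it is kept with probability at least \(c^\circ(\cS)\). The expected squared error is at most \((1-c^\circ(\cS))\|f\|^2\).

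For (b), the least-squares head on \(S\) is \(\sum_{B\subseteq S}f_B\). Averaging multiplies \(f_B\) by \(\Pr(B\subseteq S)\in[\gamma,1]\).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bal}}\label{app:lemma}

\begin{proof}
Choose injective linear maps \(U_i\) from \(\R^m\) onto \(W_i\). Let \(\rho\) maximize
\[
\prod_{i=1}^n\det(U_i^\top\rho\,U_i)
\]
over the compact set of positive semidefinite operators of trace one. The maximum is positive, as a multiple of the identity shows. Replace \(U_i\) by \(U_i(U_i^\top\rho\,U_i)^{-1/2}\). This multiplies the objective by a constant, so \(\rho\) is still a maximizer, and now \(U_i^\top\rho\,U_i=I_m\).

\emph{Bounding the Operator Norm:} Let \(v\) be a unit vector. The right derivative at \(s=0\) of the logarithm of the objective along \((1-s)\rho+s\,vv^\top\) is \(\sum_i|U_i^\top v|^2-nm\). It must be nonpositive. Hence \([U_1\ \cdots\ U_n]\) has squared operator norm at most \(nm\):
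\begin{equation}\label{eq:op}
\Big\|\sum_iU_iy_i\Big\|^2\le nm\sum_i|y_i|^2\qquad(y_i\in\R^m).
\end{equation}

\emph{Rounding:} Let \(\xi\) be a centered Gaussian vector with covariance \(\rho\). Then \(\E\|\xi\|^2=1\), and each \(U_i^\top\xi\) is standard Gaussian in \(\R^m\). Put \(z_i=U_i^\top\xi/|U_i^\top\xi|\) and \(Z=\sum_iU_iz_i\). By Cauchy--Schwarz,
\[
(\E\|Z\|^2)^{1/2}\ge\E\langle Z,\xi\rangle=\sum_i\E|U_i^\top\xi|=n\,\E|G_m|.
\]
Fix an outcome with \(\|Z\|\ge n\,\E|G_m|\), and set \(w_i=U_iz_i/\|Z\|\). Their sum is a unit vector. Taking \(y_i=t_iz_i\) in \eqref{eq:op} gives
\[
\Big\|\sum_it_iw_i\Big\|^2\le\frac{nm}{n^2(\E|G_m|)^2}\sum_it_i^2=\frac{\kappa_m}n\sum_it_i^2.\qedhere
\]
\end{proof}

\emph{Bounding the Constant:} Jensen's inequality gives \(\kappa_m\ge1\), and the Gamma formula gives \(\kappa_m\kappa_{m+1}=1+1/m\). Thus \(\log\kappa_m\to0\). The integral
\[
J_m=\int_0^\infty e^{-ms}\,\frac{\tanh(s/2)}s\,ds\le\frac1{2m}
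\]
satisfies \(J_m+J_{m+1}=\int_0^\infty e^{-ms}(1-e^{-s})s^{-1}\,ds=\log(1+1/m)\). The sequence \(\log\kappa_m-J_m\) therefore has constant absolute value. It also tends to zero, so \(\log\kappa_m=J_m\le1/(2m)\).

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let \(W_i\) be the orthogonal complement of \(H_{[p]\setminus\{i\}}\) in \(H\). Nondegeneracy gives \(\dim W_i=M\). Take \(w_i\in W_i\) from Lemma~\ref{lem:bal} with \(n=p\), and put
\[
g=\sum_iw_i,\qquad f=\frac{\He_d(g)}{\sqrt{d!}}=\frac1{\sqrt{d!}}\sum_{\alpha\in[p]^d}\wick{w_{\alpha_1}\cdots w_{\alpha_d}}.
\]
The expansion follows from \eqref{eq:w2}. Since \(g\) is standard normal, \(f\) has mean zero and norm one.

Now let \(\cS\) be arbitrary, and write \(\mathcal A=\bigcup_jS_j^d\). Let \(f_{\rm in}\) be the part of the expansion with \(\alpha\in\mathcal A\). If \(\alpha\notin\mathcal A\), then for each \(j\) some entry \(i\) of \(\alpha\) lies outside \(S_j\). For that entry \(Q_{S_j}w_i=0\). By \eqref{eq:w3}, the term indexed by \(\alpha\) is orthogonal to every square-integrable function of \(x_{S_j}\). Thus \(f-f_{\rm in}\) is orthogonal to every ensemble \(h\) on \(\cS\), and
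\begin{equation}\label{eq:in}
\|f-h\|^2=1-2\langle f_{\rm in},h\rangle+\|h\|^2\ge1-\|f_{\rm in}\|^2.
\end{equation}

Define \(R:\R^p\to H\) by \(Rt=\sum_it_iw_i\), so that \(\|R\|^2\le\kappa_M/p\). Regard the indicator \(\mathbf 1_{\mathcal A}\) as an element of \((\R^p)^{\otimes d}\). Then \(f_{\rm in}=I_d(R^{\otimes d}\mathbf 1_{\mathcal A})/\sqrt{d!}\), and \eqref{eq:In} gives
\[
\|f_{\rm in}\|^2\le\|R\|^{2d}|\mathcal A|\le\kappa_M^d\,c(\cS).
\]
Substituting into \eqref{eq:in} proves the first inequality. The second follows from \eqref{eq:cov} and \(\kappa_M\le e^{1/(2M)}\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
For a \(d\)-element set \(A\subseteq[p]\), exactly \(M^d\) monomials in \(\cP\) have one factor from each channel of \(A\). Let \(W_A\) be the orthogonal complement in \(\cP\) of all the other monomials. By nondegeneracy, \(\dim W_A=M^d\). Moreover, \(W_A\perp\cP_S\) whenever \(A\not\subseteq S\).

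Apply Lemma~\ref{lem:bal} to these \(\binom pd\) spaces and put \(f=\sum_Aw_A\). Given \(\cS\), let \(f_{\rm in}\) be the sum over covered sets \(A\). Then \(\|f_{\rm in}\|^2\le\kappa_{M^d}c^\circ(\cS)\), and \(f-f_{\rm in}\) is orthogonal to every Volterra ensemble on \(\cS\). The calculation \eqref{eq:in} completes the proof.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:avg} and~\ref{cor:count}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
Let \(\beta\) be \((\kappa_Mk/p)^d\) or \(\kappa_{M^d}\gamma\), as appropriate. The relevant theorem with one head gives \(\|f-\lambda h_j\|^2\ge1-\beta\) for all real \(\lambda\). Hence \(\langle f,h_j\rangle^2\le\beta\|h_j\|^2\). By \eqref{eq:stat}, \(\|h_j\|^2=\langle f,h_j\rangle\), so \(\langle f,h_j\rangle\le\beta\). For a convex combination \(h\), we obtain \(\|f-h\|\ge\langle f,f-h\rangle\ge1-\beta\).
\end{proof}

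\begin{proof}[Proof of Corollary~\ref{cor:count}]
Theorem~\ref{thm:main} forces \(c(\cS)\ge(1-\varepsilon^2)e^{-d/(2M)}\). Both lower bounds follow from \eqref{eq:cov}.

R\"odl's theorem \cite{rodl} states that, for fixed \(k\ge d\), all \(d\)-element subsets of \([p]\) can be covered by \(K_0=(1+o(1))/\gamma\) sets of size \(k\). Assigning each monomial to a set containing its channels represents every system exactly. This proves the general upper bound.

For independent channels, assign each \(d\)-element set to one covering set. Keep the \(\lceil(1-\varepsilon^2)K_0\rceil\) covering sets with the most assignments. The resulting family has \(c^\circ\ge1-\varepsilon^2\), and Proposition~\ref{prop:base}(a) applies.
\end{proof}

\section{Full Proofs of the Results on Baking}

\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

The construction perturbs the equally spaced hyperplanes that are extremal in the zone problem \cite{jp}. We combine it with U-statistics \cite{hoeffding} and Maurey's sampling argument \cite{pisier}.

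\begin{proof}
\emph{Four Channels:} Consider the vectors \((\cos(i\pi/4),\sin(i\pi/4),0,0)\), \(1\le i\le4\). Every unit vector in \(\R^4\) has inner product at most \(\sin(\pi/8)\) in absolute value with one of them. Since \(\cos^2(\pi/8)>1/\chi\), a small perturbation gives linearly independent unit vectors \(\nu_1,\dots,\nu_4\) with
\[
\max_i\sqrt{1-\langle v,\nu_i\rangle^2}\ge\chi^{-1/2}\quad\text{for every unit }v.
\]
The left side is the support function of the convex hull of the unit balls of the hyperplanes \(\nu_i^\perp\). This hull therefore contains the ball of radius \(\chi^{-1/2}\).

Let \(v_1,\dots,v_4\) be the basis dual to \(\nu_1,\dots,\nu_4\), and define four channels by \(\langle v_i,G_4\rangle\). Each \(\nu_i^\perp\) is spanned by three of the \(v_j\). Consequently, every linear function \(a\) of these channels is the mean of a random linear function that uses at most three channels and has squared norm at most \(\chi\|a\|^2\). The full input consists of \(q=p/4\) independent copies of this group.

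\emph{A Sparse Random Filter:} From now on, expectations refer to the sampling of filters. Write \(f=\sum_{n=0}^d\lambda_n\wick{a^n}\) with \(a\in H\) and \(\|a\|=1\). Decompose \(a=\sum_{j=1}^qa_j\) orthogonally by groups. Choose group \(j\) with probability \(\|a_j\|^2\), draw the three-channel function with mean \(a_j\), and divide it by \(\|a_j\|^2\). The result \(b\) has \(\E b=a\). The operator \(B=\E[b\otimes b]\) is block diagonal, and each block has trace at most \(\chi\). Thus \(\Tr B\le\chi q\) and \(\|B\|\le\chi\).

For a symmetric tensor \(T\) of order \(n\le d\), equation \eqref{eq:In} gives
\[
\|I_{n+1}(b\otimes T)\|^2=n!\big(\|b\|^2\|T\|^2+n\|T(b,\cdot)\|^2\big),
\]
where \(T(b,\cdot)\) is the contraction with \(b\) in one slot. If \(T\) is fixed, the expectation is at most \((\Tr B+n\|B\|)\|I_nT\|^2\le L\|I_nT\|^2\), where \(L=\chi(q+d)\). For independent copies \(b_1,\dots,b_m\), induction on \(s\) now yields
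\begin{equation}\label{eq:mom}
\E\|\wick{b_1\cdots b_s\,a^{n-s}}\|^2\le L^s(n-s)!\qquad(0\le s\le n\le d).
\end{equation}

\emph{One Head:} Define
\[
Z_n=\binom mn^{-1}\sum_{I\subseteq[m],\,|I|=n}\wick{\prod_{i\in I}b_i},\qquad Z=\sum_{n=0}^d\lambda_nZ_n.
\]
The polynomial \(Z\) uses at most \(3m\le k\) channels, and \(\E Z=f\). Suppose two index sets \(I,J\) share \(s\) elements. Averaging first over the unshared variables shows that the expected inner product of their terms is the left side of \eqref{eq:mom}. For independent uniform \(I,J\),
\[
\Pr(|I\cap J|=s)\le\binom ns\frac{n!/(n-s)!}{m(m-1)\cdots(m-s+1)}\le\binom ns\frac{n!}{(n-s)!\,(m-d)^s}.
\]
Therefore \(\E\|Z_n\|^2\le n!\,(1+L/(m-d))^n\). Different degrees are orthogonal and \(\|f\|^2=\sum_n\lambda_n^2n!\), so
\[
\E\|Z\|^2\le\big(1+L/(m-d)\big)^d\|f\|^2.
\]
The mean of \(K\) independent copies of \(Z\) has expected squared error at most \(\E\|Z\|^2/K\). Some outcome satisfies the stated bound.
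\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

\begin{proof}
A train of rank at most \(r\) has at most \(D=d(pM+1)r^2\) parameters. The Zariski closure \(X\) of these systems in the complexification of \(\cP\) is therefore a cone of dimension at most \(D\).

We first select test points, following the dimension argument of Heintz and Schnorr \cite{hs}. Given \(z_1,\dots,z_j\in\R^{pM}\), let \(X_j\) consist of the polynomials in \(X\) that vanish at all of them. Pick a nonzero polynomial in each positive-dimensional irreducible component of \(X_j\). Choose a real point \(z_{j+1}\) at which none of these finitely many polynomials vanishes. Each step lowers the dimension until it is zero. Thus \(X_D\) is a finite cone, and \(X_D=\{0\}\). The polynomials in \(X\) with unit coefficient norm form a compact set, so this property survives small perturbations of the points.

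Concatenate the windows \(z_1,\dots,z_D\) into a sequence \(v(t)\in\R^p\) of period \(P=MD\). Let \(S=\{1,\dots,k\}\). Since \(P\le\binom{k+d}d\), polynomials of degree at most \(d\) can interpolate arbitrary values at \(P\) generic points of \(\R^k\). After a small perturbation, the points \(v_S(1),\dots,v_S(P)\) have this property. There is thus a linear map \(\Lambda:\cP\to\cP_S\) such that \(\Lambda f\) agrees with \(f\) on all \(P\) windows of \(v\).

Set \(u(t)=v(t+\Theta)+\delta\eta(t)\), where \(\Theta\) is uniform modulo \(P\) and \(\eta\) is independent standard Gaussian white noise. This input is stationary. For \(\delta>0\), its windows have a density, so it is nondegenerate.

Both \(\|f-\Lambda f\|^2\) and \(\|f\|^2\) are continuous in \((f,\delta)\). Consider the compact set of real \(f\in X\) with unit coefficient norm. At \(\delta=0\), the first quantity vanishes on this set and the second has a positive minimum. For sufficiently small \(\delta>0\), we therefore have \(\|f-\Lambda f\|\le\varepsilon\|f\|\) throughout the set. Homogeneity completes the proof.
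\end{proof}

\subsection{Proof of Proposition~\ref{prop:trace}}\label{app:trace}

\begin{proof}
The maps \(\Pi_j\) and \(P_j\) fix constants, so they act on \(\cP/\R\). Use the nonconstant monomials as a basis. The operator \(A=I-\sum_j\omega_jP_j\) is diagonal. Its entries are positive, because every nonconstant monomial is omitted by some head. Hence \(f\mapsto e=Af\) is a bijection.

The operator \(\Pi_j-P_j\) annihilates the monomials in \(\cP_{S_j}\) and maps all the others into \(\cP_{S_j}\). Its diagonal is therefore zero. The same holds for
\[
N=\sum_j\omega_j(\Pi_j-P_j)A^{-1}.
\]
Since \(\Delta_{\rm Bake}=Ne\) and the trace is independent of the basis, \(\E C_{\rm Align}=\E\langle Ne,e\rangle=\Tr N=0\). Expanding \(\|f-f^{\rm THA}\|^2=\|e-Ne\|^2\) gives the second identity. If \(N\ne0\), the continuous function \(\|e-Ne\|^2-\|e\|^2\) has positive mean, so it is positive on a nonempty open set.
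\end{proof}

\end{document}
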